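\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\id}{id}
\newcommand{\ip}[2]{\langle #1\mid #2\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{Douglas--Rachford for a Subspace and a Cone Reproduces\\ Every Bounded Proximal Point Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every orbit of a firmly nonexpansive operator with a fixed point is reproduced by the Douglas--Rachford algorithm for a closed subspace and a closed convex cone: all distances between iterates are preserved up to a factor $1+\eps$, with $\eps>0$ arbitrary. This characterizes the Douglas--Rachford sequences of consistent convex feasibility problems up to arbitrarily small distortion, and it determines their possible residuals. The statement is false for $\eps=0$, and false without a fixed point. We also conjugate any $\alpha$-averaged operator, on a whole ball about a fixed point, to a restriction of a relaxed Douglas--Rachford operator with any parameter $\lambda\in(\alpha,1]$. The proofs combine a damped Gaussian embedding with a lift of Quan and Patrinos.
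\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space, and write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for its inner product and norm. Our subject is the convex feasibility problem
\begin{equation*}\label{eq:P}\tag{P}
 \textnormal{Find } x\in A\cap B,
\end{equation*}
posed for two nonempty closed convex sets $A,B\subseteq\HH$. It is \emph{consistent} if $A\cap B\neq\emptyset$.

The Douglas--Rachford (DR) method \citep{DR56,LM79} treats \eqref{eq:P} through the projectors $P_A,P_B$ and the reflectors $R_A=2P_A-\id$, $R_B=2P_B-\id$. From a starting point $y_0\in\HH$, it generates
\begin{equation*}\label{eq:DR}\tag{DR}
 y_{n+1}=T_{A,B}(y_n),\qquad T_{A,B}=\tfrac12(\id+R_BR_A),\qquad n\in\N=\{0,1,2,\dots\}.
\end{equation*}
The points $P_A(y_n)$ and $P_BR_A(y_n)$ are the \emph{shadows}. Their distance from each other is the \emph{residual} $\|y_n-y_{n+1}\|$.

An operator $T$ is \emph{firmly nonexpansive} if $\ip{T(z)-T(z')}{z-z'}\geq\|T(z)-T(z')\|^2$ for all $z,z'$. When defined on the whole space, such operators are exactly the resolvents of maximally monotone operators, so their orbits are the proximal point sequences with constant stepsize. The basic facts about \eqref{eq:DR} are the following; see \citet{LM79}, \citet{EB92}, \citet{Sv11} and \citet{BC17}.

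\begin{theorem}\label{thm:known}
If \eqref{eq:P} is consistent, then
\begin{enumerate}[label=(\roman*)]
 \item $T_{A,B}$ is firmly nonexpansive and has a fixed point,
 \item the residuals are nonincreasing and square summable,
 \item $\{y_n\}$ converges weakly to a fixed point $y$, and both shadow sequences converge weakly to $P_A(y)\in A\cap B$.
\end{enumerate}
\end{theorem}

The same facts hold for DR applied to two arbitrary maximally monotone operators whose sum has a zero. What, then, is gained by knowing that the two resolvents are projectors? So far this has been examined one property at a time. Strong convergence was asked about by \citet[Remark~2.2]{ABT14}. It was disproved for general operators by \citet{BuiC20}, and recently for convex sets by \citet{QP26} and by \citet{BLW26}. The former lift an example of \citet{BT26a} to a product space, and the latter use the sets of \citet{Hu04}. For a fixed number of iterations, \citet[Theorem~2]{AZ25} showed that two lines already attain the worst residual of a general firmly nonexpansive iteration.

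We answer the question for all properties that are stable under small distortions of distances. Call $\{y_n\}$ an \emph{$\eps$-copy} of $\{z_n\}$ if
\begin{equation}\label{eq:copy}
 (\forall n,m\in\N)\qquad \|z_n-z_m\|\leq\|y_n-y_m\|\leq(1+\eps)\|z_n-z_m\|.
\end{equation}
The error in \eqref{eq:copy} is relative, the horizon is infinite, and time is not rescaled. Hence an $\eps$-copy inherits strong convergence or its failure, the rate of convergence and the rate of the residuals.

Theorem~\ref{thm:main} is a converse of Theorem~\ref{thm:known}(i). It states that a sequence has, for every $\eps>0$, an $\eps$-copy generated by \eqref{eq:DR} on a consistent problem if and only if it is an orbit of a firmly nonexpansive operator with a fixed point. A subspace and a cone always suffice. As an application, Corollary~\ref{cor:res} shows that Theorem~\ref{thm:known}(ii) is the only restriction on the order of the residuals, and that every nonsummable order is compatible with the failure of strong convergence. Theorem~\ref{thm:op} reproduces all orbits of an averaged operator in a ball with a single pair of sets. Proposition~\ref{prop:sharp} shows that Theorem~\ref{thm:main} needs both $\eps>0$ and the fixed point.

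\begin{remark}\label{rem:why}
The lift of \citet{QP26} applies to an orbit $\{z_n\}$ only when $\ip{z_{n+1}}{z_n-z_{n+1}}=0$ for all $n$, the origin being a fixed point. This is very restrictive. If $T$ is the proximal mapping of a convex function $f$ minimized at $0$, then the inner product is at least $f(z_{n+1})-f(0)$, so the condition forces termination after one step. Our task is to create this orthogonality for an arbitrary orbit, while keeping firm nonexpansiveness exactly and distances almost exactly.
\end{remark}

\section{Main result}

For $\lambda\in(0,1]$, let $T_{A,B,\lambda}=(1-\lambda)\id+\lambda R_BR_A$, so that $T_{A,B}=T_{A,B,1/2}$. For two vectors $x,x^+$ of a Hilbert space, put
\[
 Q_\lambda(x,x^+)=\|x\|^2-\|x^+\|^2-\frac{1-\lambda}{\lambda}\|x-x^+\|^2 .
\]
Then $Q_{1/2}(x,x^+)=2\ip{x^+}{x-x^+}$, and expanding squares gives
\begin{equation}\label{eq:Qid}
 Q_\lambda\bigl(x,(1-\lambda)x+\lambda v\bigr)=\lambda\bigl(\|x\|^2-\|v\|^2\bigr).
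\end{equation}
The next result is the lift of \citet{QP26}. We state it for an arbitrary family of points and an arbitrary $\lambda$, and use a conical hull in place of their convex hull. The argument is theirs.

\begin{proposition}\label{prop:lift}
Let $E$ be a real Hilbert space, $\lambda\in(0,1]$, and $\{(x_i,x_i^+)\}_{i\in I}$ a nonempty family in $E\times E$ such that
\begin{equation}\label{eq:liftcond}
 (\forall i,j\in I)\qquad Q_\lambda(x_i,x_i^+)=0,\qquad Q_\lambda(x_i-x_j,\,x_i^+-x_j^+)\geq0 .
\end{equation}
Let $\HH=E\times E$ and $A=E\times\{0\}$. Then there is a closed convex cone $B\subseteq\HH$ such that $T_{A,B,\lambda}(x_i,x_i)=(x_i^+,x_i^+)$ for all $i\in I$.
\end{proposition}

\begin{proof}
Define $v_i$ by $x_i^+=(1-\lambda)x_i+\lambda v_i$. By \eqref{eq:Qid} and \eqref{eq:liftcond}, $\|v_i\|=\|x_i\|$ and $\|v_i-v_j\|\leq\|x_i-x_j\|$. Let $B$ be the closed convex cone generated by the points $b_i=\frac12(v_i+x_i,\,v_i-x_i)$. Then
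\[
 \ip{(x_i,-x_i)-b_i}{b_j}=\tfrac12\bigl(\ip{x_i}{x_j}-\ip{v_i}{v_j}\bigr)\leq0,
\]
with equality for $j=i$. Therefore $\ip{(x_i,-x_i)-b_i}{b-b_i}\leq0$ for all $b\in B$, that is, $P_B(x_i,-x_i)=b_i$. It follows that $R_BR_A(x_i,x_i)=2b_i-(x_i,-x_i)=(v_i,v_i)$.
\end{proof}

To meet \eqref{eq:liftcond}, we use the Gaussian embedding of \citet{Sch38}. For a real Hilbert space $X$, let $F=\bigoplus_{k\geq0}X^{\otimes k}$ be the Hilbert direct sum of its tensor powers, and define
\[
 u:X\to F,\qquad u(z)=e^{-\|z\|^2/2}\bigl(z^{\otimes k}/\sqrt{k!}\,\bigr)_{k\geq0}.
\]
Then $\ip{u(z)}{u(z')}=e^{-\|z-z'\|^2/2}$. With $\Phi(t)=2(1-e^{-t/2})$, we have for $\rho,\rho',t\geq0$
\begin{equation}\label{eq:dist}
 \|\rho u(z)-\rho'u(z')\|^2=\rho\rho'\,\Phi(\|z-z'\|^2)+(\rho-\rho')^2,\qquad t-\tfrac14t^2\leq\Phi(t)\leq t .
\end{equation}
The example of \citet{BT26a} applies this map, up to scaling, to a suitable mesh in $X=\R$. Their amplitudes decay exactly as fast as the orthogonality in Remark~\ref{rem:why} requires. We let the amplitudes decay faster, which keeps every orbit firmly nonexpansive, and we restore orthogonality with one extra scalar coordinate. A scalar coordinate plays a similar role in the homogeneous embedding of \citet{AY99}; see also \citet{OD21}.

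\begin{proposition}\label{prop:gauss}
Let $\{z_n\}$ be a sequence in $X$, let $d_n=z_n-z_{n+1}$, and let $\kappa\in(0,\frac14]$. Suppose that $\sum_n\|d_n\|^2\leq\kappa^2$ and
\begin{equation}\label{eq:firm}
 (\forall n,m\in\N)\qquad \ip{z_{n+1}-z_{m+1}}{d_n-d_m}\geq0 .
\end{equation}
Then there are real numbers $\rho_n\to1$ and $w_n$ such that, with $x_n=(\rho_nu(z_n),w_n)\in F\times\R$,
\begin{enumerate}[label=(\roman*)]
 \item the family $\{(x_n,x_{n+1})\}_{n\in\N}$ satisfies \eqref{eq:liftcond} with $\lambda=\frac12$,
 \item $\Phi(\|z_n-z_m\|^2)\leq\|x_n-x_m\|^2\leq(1+80\kappa^2)\|z_n-z_m\|^2$ for all $n,m\in\N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Taking $m=n+1$ in \eqref{eq:firm} shows that $\{\|d_n\|\}$ is nonincreasing. Define
\[
 \eta_n=2\|d_n\|^2,\qquad \rho_n=\prod_{k\geq n}e^{\|d_k\|^2/2}(1+\eta_k),\qquad \xi_n=\rho_nu(z_n).
\]
Since $t\leq\ln(1+2t)\leq2t$ on $[0,1]$, we have
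\begin{equation}\label{eq:rho}
 \|d_n\|^2\leq\ln(\rho_n/\rho_{n+1})\leq\tfrac52\|d_n\|^2,\qquad 1\leq\rho_n\leq e^{5\kappa^2/2}\leq\tfrac65,\qquad \rho_n\downarrow1 .
\end{equation}
Let $w_0=1$, and let $w_{n+1}\geq w_n$ be the positive solution of
\begin{equation}\label{eq:w}
 w_{n+1}(w_{n+1}-w_n)=\rho_{n+1}^2\eta_n .
\end{equation}

(i) Since $z_n-z_{m+1}=d_n+(z_{n+1}-z_{m+1})$, the definition of $\rho_n$ gives, for all $n,m$,
\begin{equation}\label{eq:cross}
 \ip{\xi_n}{\xi_{m+1}}=\rho_{n+1}\rho_{m+1}(1+\eta_n)\exp\Bigl(-\tfrac12\|z_{n+1}-z_{m+1}\|^2-\ip{d_n}{z_{n+1}-z_{m+1}}\Bigr).
\end{equation}
For $m=n$ this reads $\ip{\xi_{n+1}}{\xi_n-\xi_{n+1}}=\rho_{n+1}^2\eta_n$. Together with \eqref{eq:w}, it yields $\ip{x_{n+1}}{x_n-x_{n+1}}=0$, which is the equality in \eqref{eq:liftcond}.

We verify the inequality in \eqref{eq:liftcond} for each of the two components. By symmetry, let $n<m$. The sequence $\{w_k\}$ is nondecreasing, and its increments $\rho_{k+1}^2\eta_k/w_{k+1}$ are nonincreasing. Hence
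\[
 (w_{n+1}-w_{m+1})\bigl((w_n-w_{n+1})-(w_m-w_{m+1})\bigr)\geq0,
\]
both factors being nonpositive. It remains to show that
\[
 \Gamma\coloneqq\frac{\ip{\xi_{n+1}-\xi_{m+1}}{(\xi_n-\xi_{n+1})-(\xi_m-\xi_{m+1})}}{\rho_{n+1}\rho_{m+1}}\geq0 .
\]
Put $q=z_{n+1}-z_{m+1}$, $\theta=e^{-\|q\|^2/2}$, $a=\ip{d_m}{q}$ and $r=\rho_{n+1}/\rho_{m+1}$. By \eqref{eq:firm}, $\ip{d_n}{q}\geq a$. So \eqref{eq:cross} gives
\begin{align}
 \Gamma&=r\eta_n+r^{-1}\eta_m-\theta\bigl[(1+\eta_n)e^{-\ip{d_n}{q}}+(1+\eta_m)e^{a}-2\bigr]\notag\\
 &\geq(\eta_n-\eta_m)(r-\theta e^{-a})+\eta_m(r+r^{-1}-2\theta)-2\theta(1+\eta_m)(\cosh a-1).\label{eq:Gamma}
\end{align}
We bound $a$ in two ways. First, $q=d_{n+1}+\dots+d_m$, and $d_m$ is the shortest of these steps. By \eqref{eq:rho},
\[
 |a|\leq\sum_{k=n+1}^m\|d_k\|^2\leq\ln r .
\]
As $\eta_n\geq\eta_m$, the first term in \eqref{eq:Gamma} is therefore nonnegative. Second, $|a|\leq\|d_m\|\|q\|$ and $\|d_m\|\leq1$. Comparing power series and using $\cosh\|q\|\leq e^{\|q\|^2/2}=1/\theta$, we obtain
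\[
 2\theta(\cosh a-1)\leq2\theta\|d_m\|^2(\cosh\|q\|-1)\leq\eta_m(1-\theta).
\]
Since $r+r^{-1}\geq2$ and $\eta_m\leq1$, we conclude that
\[
 \Gamma\geq2\eta_m(1-\theta)-(1+\eta_m)\eta_m(1-\theta)=\eta_m(1-\eta_m)(1-\theta)\geq0 .
\]

(ii) The lower bound follows from \eqref{eq:dist} and $\rho_n\rho_m\geq1$. For the upper bound, let $n<m$ and $\sigma=\sum_{k=n}^{m-1}\|d_k\|^2$. Inequality \eqref{eq:firm} can be rewritten as
\[
 \|d_n-d_m\|^2\leq\|z_n-z_m\|^2-\|z_{n+1}-z_{m+1}\|^2,
\]
so that $\sum_{k\geq0}\|d_{n+k}-d_{m+k}\|^2\leq\|z_n-z_m\|^2$. By the Cauchy--Schwarz inequality,
\[
 \sigma=\sum_{k\geq0}\bigl(\|d_{n+k}\|^2-\|d_{m+k}\|^2\bigr)\leq2\kappa\|z_n-z_m\| .
\]
From \eqref{eq:rho} and \eqref{eq:w} we get
\[
 0\leq\rho_n-\rho_m\leq\rho_n\ln(\rho_n/\rho_m)\leq3\sigma,\qquad 0\leq w_m-w_n\leq3\sigma,\qquad \rho_n\rho_m\leq e^{5\kappa^2}\leq1+8\kappa^2 .
\]
Thus \eqref{eq:dist} yields $\|x_n-x_m\|^2\leq(1+8\kappa^2)\|z_n-z_m\|^2+18\sigma^2\leq(1+80\kappa^2)\|z_n-z_m\|^2$.
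\end{proof}

The two propositions combine into the announced characterization.

\begin{theorem}\label{thm:main}
For a sequence $\{z_n\}$ in a real Hilbert space $X$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
 \item There is a firmly nonexpansive $T:X\to X$ with a fixed point such that $z_{n+1}=T(z_n)$ for all $n\in\N$.
 \item For every $\eps>0$, there are a separable Hilbert space $\HH$, a closed subspace $A$, a closed convex cone $B$ and a sequence $\{y_n\}$ generated by \eqref{eq:DR} such that $\{y_n\}$ and $\{\sqrt2P_A(y_n)\}$ are $\eps$-copies of $\{z_n\}$. In addition, some continuous affine map $L:\HH\to X$ satisfies $L=L\circ P_A$ and $\|L(y_n)-z_n\|\to0$.
 \item For every $\eps>0$, the iteration \eqref{eq:DR} generates an $\eps$-copy of $\{z_n\}$ on some consistent problem \eqref{eq:P}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) Let $\bar z$ be a fixed point of $T$. Choose $\kappa\in(0,\frac14]$ with
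\begin{equation}\label{eq:kappa}
 1+80\kappa^2\leq(1+\eps)^2(1-\kappa^2),
\end{equation}
and $\gamma>0$ with $\gamma\|z_0-\bar z\|\leq\kappa$. Put $\tilde z_n=\gamma(z_n-\bar z)$. By firm nonexpansiveness, $\{\tilde z_n\}$ satisfies \eqref{eq:firm} and
\[
 \|\tilde z_{n+1}\|^2+\|\tilde z_n-\tilde z_{n+1}\|^2\leq\|\tilde z_n\|^2\leq\kappa^2 .
\]
So Proposition~\ref{prop:gauss} applies to $\{\tilde z_n\}$ in its closed linear span, which is separable. Let $\{x_n\}$ be the resulting sequence. Since $\|\tilde z_n-\tilde z_m\|\leq2\kappa$, Proposition~\ref{prop:gauss}(ii) and \eqref{eq:dist} give
\begin{equation}\label{eq:twosided}
 (1-\kappa^2)\|\tilde z_n-\tilde z_m\|^2\leq\|x_n-x_m\|^2\leq(1+80\kappa^2)\|\tilde z_n-\tilde z_m\|^2 .
\end{equation}
Condition \eqref{eq:liftcond} is invariant under scaling. Proposition~\ref{prop:lift} therefore provides a subspace $A$ and a cone $B$ for which
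\begin{equation}\label{eq:yn}
 y_n=\frac{(x_n,x_n)}{\gamma\sqrt{2(1-\kappa^2)}}
\end{equation}
satisfies \eqref{eq:DR}, and $P_A$ replaces the second entry by $0$. By \eqref{eq:kappa} and \eqref{eq:twosided}, $\{y_n\}$ and $\{\sqrt2P_A(y_n)\}$ are $\eps$-copies of $\{z_n\}$.

Let $\Pi(y)$ denote the component of tensor degree one of the first entry of $y\in\HH$. Then $\Pi(y_n)=c_n(z_n-\bar z)$, where $c_n=\rho_ne^{-\|\tilde z_n\|^2/2}/\sqrt{2(1-\kappa^2)}$. As $\rho_n\to1$ and $\{\|\tilde z_n\|\}$ is nonincreasing, $c_n$ tends to some $c>0$. The map $L=\bar z+c^{-1}\Pi$ has the required properties.

(ii)$\Rightarrow$(iii) This holds because $0\in A\cap B$.

(iii)$\Rightarrow$(i) By polarization, \eqref{eq:firm} is equivalent to
\[
 2\|z_{n+1}-z_{m+1}\|^2+\|z_n-z_{n+1}\|^2+\|z_m-z_{m+1}\|^2\leq\|z_n-z_{m+1}\|^2+\|z_m-z_{n+1}\|^2 .
\]
This inequality involves only distances, and every DR sequence satisfies it. Letting $\eps\downarrow0$ shows that $\{z_n\}$ satisfies it too. Hence $z_n\mapsto2z_{n+1}-z_n$ is well defined and nonexpansive. By the Kirszbraun--Valentine theorem \citep{Va45}, it extends to a nonexpansive map $N:X\to X$. Then $T=\frac12(\id+N)$ is firmly nonexpansive and has $\{z_n\}$ as an orbit. This orbit is bounded by Theorem~\ref{thm:known}(iii) and \eqref{eq:copy}. Finally, a nonexpansive self-map of a Hilbert space with a bounded orbit has a fixed point \citep{BP66}.
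\end{proof}

\begin{remark}\label{rem:transfer}
Consider any property of sequences that a sequence shares with its $\eps$-copies. By Theorem~\ref{thm:main}, it holds for all DR sequences of consistent feasibility problems if and only if it holds for all bounded orbits of firmly nonexpansive operators. For instance, the orbits of \citet{GL75} and \citet{Gu91}, which converge only weakly, become DR sequences for a subspace and a cone. The map $L$ also transfers information about averages: if the Ces\`aro means of $\{z_n\}$ do not converge strongly, then neither do those of $\{y_n\}$ or $\{P_A(y_n)\}$. The cone $B$ is built from the orbit, and $\HH$ is in general infinite-dimensional even if $X$ is not.
\end{remark}

Proposition~\ref{prop:gauss} does not require $\{z_n\}$ to be bounded. Applied on the real line, it determines the possible residuals of \eqref{eq:DR}.

\begin{corollary}\label{cor:res}
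Let $\{r_n\}$ be nonnegative, nonincreasing and square summable, and let $\eps>0$. There are a closed subspace $A$, a closed convex cone $B$ and a sequence $\{y_n\}$ generated by \eqref{eq:DR} such that
\begin{enumerate}[label=(\roman*)]
 \item $r_n\leq\|y_n-y_{n+1}\|\leq(1+\eps)r_n$ for all $n\in\N$,
 \item if $\sum_nr_n=\infty$, then neither $\{y_n\}$ nor either of its shadow sequences has a strongly convergent subsequence.
\end{enumerate}
\end{corollary}

\begin{proof}
Choose $\kappa$ as in \eqref{eq:kappa} and $\gamma>0$ with $\gamma^2\sum_nr_n^2\leq\kappa^2$. The real sequence $\tilde z_n=-\gamma\sum_{k<n}r_k$ satisfies \eqref{eq:firm}, because both factors there are nonnegative for $n<m$. Take $\{x_n\}$ from Proposition~\ref{prop:gauss}, define $y_n$ by \eqref{eq:yn}, and take $A,B$ from Proposition~\ref{prop:lift}. Estimate \eqref{eq:twosided} holds for $m=n+1$, which gives (i).

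If $\sum_nr_n=\infty$, then Proposition~\ref{prop:gauss}(ii) gives $\liminf_{m\to\infty}\|x_n-x_m\|^2\geq2$ for every $n$. So $\{y_n\}$ and $\{P_A(y_n)\}$ have no Cauchy subsequence. The same holds for the other shadow sequence, since the residuals tend to $0$.
\end{proof}

\begin{remark}
Summable residuals imply strong convergence. Hence a nonincreasing square summable bound on the residuals guarantees strong convergence of \eqref{eq:DR} exactly when it is summable. No regularity of $\{r_n\}$, such as the mesh condition of \citet[Eq.\,(38b)]{BT26a}, is needed. Alternating projections behave differently. Their steps satisfy $\sum_nn\|y_{n+1}-y_n\|^2<\infty$ \citep[Theorem~3.1]{BT26b}, so they cannot reproduce the sequence of Corollary~\ref{cor:res} with $r_n=1/(n+1)$.
\end{remark}

\section{Extension to operators}

An operator $T:X\to X$ is \emph{$\alpha$-averaged} if $T=(1-\alpha)\id+\alpha N$ with $N$ nonexpansive. By \eqref{eq:Qid}, this means that $Q_\alpha(z-z',T(z)-T(z'))\geq0$ for all $z,z'$. The proof of Proposition~\ref{prop:gauss} used that the amplitudes and the step lengths are ordered in the same way along an orbit. This can fail for points of different orbits. Any gap between $\alpha$ and the relaxation parameter makes up for it.

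\begin{theorem}\label{thm:op}
Let $0<\alpha<\lambda\leq1$ and $\eps>0$. Let $T:X\to X$ be $\alpha$-averaged, and let $Z$ be a closed ball of any radius centered at a fixed point of $T$. Then there are a real Hilbert space $\HH$, a closed subspace $A$, a closed convex cone $B$ and a map $\iota:Z\to\HH$ such that, for all $z,z'\in Z$,
\begin{enumerate}[label=(\roman*)]
 \item $T_{A,B,\lambda}(\iota(z))=\iota(T(z))$,
 \item $\|z-z'\|\leq\|\iota(z)-\iota(z')\|\leq(1+\eps)\|z-z'\|$.
\end{enumerate}
In particular, this holds with the unrelaxed operator $T_{A,B}$ whenever $\alpha<\frac12$.
\end{theorem}

\begin{proof}
Put $\beta=(1-\lambda)/\lambda$ and $\beta_0=(1-\alpha)/\alpha$. Since $\beta_0>\beta$, we can fix $c>0$ and $\mu>0$ such that
\begin{equation}\label{eq:posdef}
 (\forall a,b\in\R)\qquad \beta_0a^2+cb^2-\beta(a+2b)^2\geq\mu(a^2+b^2).
\end{equation}
The statement is invariant under translations and dilations of $X$. We may therefore assume that $T(0)=0$ and that $Z$ is the ball about $0$ of radius $\kappa$, where $\kappa\in(0,\frac14]$ will be taken small. Note that $T(Z)\subseteq Z$. All constants in $O(\cdot)$ depend only on $\alpha$ and $\lambda$.

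For $z,z'\in Z$, write $p=T(z)$, $p'=T(z')$, $d=z-p$, $d'=z'-p'$, and
\[
 h=\|z-z'\|,\qquad g=\|d-d'\|,\qquad D=\max\{\|d\|,\|d'\|\}\leq2\kappa,\qquad S=g^2+D^2h^2 .
\]
For a map $f$ on $Z$, write $\Delta f=f(z)-f(p)-f(z')+f(p')$. Averagedness reads
\begin{equation}\label{eq:avg}
 \|p-p'\|^2+\beta_0g^2\leq h^2 .
\end{equation}

\emph{Step 1: the amplitude.} Define
\[
 t(z)=\|z-T(z)\|^2,\qquad s(z)=\sum_{k\geq0}t(T^kz),\qquad \rho(z)=1+cs(z),\qquad \xi(z)=\rho(z)u(z).
\]
Then $\rho(z)-\rho(p)=ct(z)$, and $|t(z)-t(z')|\leq(\|d\|+\|d'\|)g\leq2Dg$. Summing \eqref{eq:avg} along the orbits of $z$ and $0$ gives the first estimate below. Summing it along the orbits of $z$ and $z'$ and using the Cauchy--Schwarz inequality gives the second:
\begin{equation}\label{eq:sums}
 s(z)\leq\frac{\kappa^2}{\beta_0},\qquad |s(z)-s(z')|\leq\sum_{k\geq0}|t(T^kz)-t(T^kz')|\leq\frac{2\kappa h}{\beta_0}.
\end{equation}

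\emph{Step 2: the scalar coordinate.} By \eqref{eq:dist}, $Q_\lambda(\xi(z),\xi(p))=G(t(z),s(p))$, where
\[
 G(t,\sigma)=(1+c\sigma+ct)^2-(1+c\sigma)^2-\beta\bigl[c^2t^2+(1+c\sigma)(1+c\sigma+ct)\Phi(t)\bigr].
\]
The function $G$ is analytic and vanishes for $t=0$. Hence
\[
 H(t,\sigma,v)=-\frac{G(t,\sigma)/t}{v+\sqrt{v^2-(1-\beta)G(t,\sigma)}}
\]
is analytic near $(0,0,1)$. It is thus bounded and Lipschitz on a box $[0,\tau]^2\times[1-\tau,1+\tau]$, with $\tau>0$ depending only on $\alpha$ and $\lambda$. The number $\omega=tH(t,\sigma,v)$ satisfies
\begin{equation}\label{eq:omega}
 Q_\lambda(v+\omega,v)=2v\omega+(1-\beta)\omega^2=-G(t,\sigma).
\end{equation}
Consider the equation
\[
 w(z)=1+\sum_{k\geq0}t(T^kz)\,H\bigl(t(T^kz),s(T^{k+1}z),w(T^{k+1}z)\bigr)
\]
on the set of all functions $w:Z\to[1-\tau,1+\tau]$, with the uniform metric. By \eqref{eq:sums}, for small $\kappa$ its right-hand side maps this complete metric space into itself and has Lipschitz constant $O(\kappa^2)$. So there is a solution $w$. It satisfies $w=1+O(\kappa^2)$, $w(T^kz)\to1$, and
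\begin{equation}\label{eq:wstep}
 w(z)-w(p)=t(z)H\bigl(t(z),s(p),w(p)\bigr).
\end{equation}
Put $\zeta=(\xi,w):Z\to F\times\R$. By \eqref{eq:omega} and \eqref{eq:wstep},
\begin{equation}\label{eq:zetaeq}
 Q_\lambda(\zeta(z),\zeta(p))=0 .
\end{equation}

\emph{Step 3: estimates for $\rho$ and $w$.} From \eqref{eq:wstep} and \eqref{eq:sums},
\begin{equation}\label{eq:Dw}
 |\Delta w|=O\Bigl(|t(z)-t(z')|+t(z')\bigl(\kappa h+|w(p)-w(p')|\bigr)\Bigr).
\end{equation}
Let $M=\sup_{k\geq0}|w(T^kz)-w(T^kz')|$, which is finite. Apply \eqref{eq:Dw} to the pairs $(T^kz,T^kz')$ and sum. Since $w(T^kz)-w(T^kz')\to0$, \eqref{eq:sums} gives $M=O(\kappa h+\kappa^2M)$. Thus $M=O(\kappa h)$ for small $\kappa$. Inserting this into \eqref{eq:Dw}, and using Step~1 for $\rho$, we find for both $f=\rho$ and $f=w$ that
\begin{equation}\label{eq:scalar}
 |f(z)-f(z')|+|f(p)-f(p')|=O(\kappa h),\qquad |\Delta f|=O(Dg+D^2h)=O(D\sqrt S).
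\end{equation}
As $Dh\leq\sqrt S$ and $D\leq2\kappa$, it follows that
\begin{equation}\label{eq:negligible}
 (f(z)-f(z'))^2-(f(p)-f(p'))^2=O(\kappa S),\qquad (\Delta f)^2=O(\kappa S).
\end{equation}

\emph{Step 4: estimates for $\xi$.} We have $\rho\geq1$ and $\rho(z)\rho(z')-\rho(p)\rho(p')\geq cD^2$. Also $\Phi'\geq1-2\kappa^2$ on $[0,4\kappa^2]$. With \eqref{eq:avg}, this gives
\[
 \rho(z)\rho(z')\Phi(h^2)-\rho(p)\rho(p')\Phi(\|p-p'\|^2)\geq(1-2\kappa^2)(cD^2h^2+\beta_0g^2).
\]
By \eqref{eq:dist} and \eqref{eq:negligible},
\begin{equation}\label{eq:gain}
 \|\xi(z)-\xi(z')\|^2-\|\xi(p)-\xi(p')\|^2\geq\beta_0g^2+cD^2h^2-O(\kappa S).
\end{equation}
Next, for $x,a,b\in X$, expanding inner products gives
\begin{align*}
 &\|u(x+a+b)-u(x+a)-u(x+b)+u(x)\|^2\\
 &\qquad=\Phi(\|a\|^2)\Phi(\|b\|^2)+4e^{-(\|a\|^2+\|b\|^2)/2}\bigl(\cosh\ip{a}{b}-1\bigr)\leq3\|a\|^2\|b\|^2 .
\end{align*}
Here we used $\cosh t-1\leq\frac12t^2e^{|t|}$ and $2|\ip{a}{b}|\leq\|a\|^2+\|b\|^2$. Take $x=p'$, $a=p-p'$ and $b=d'$, and note that $\|u(z)-u(p+d')\|\leq g$ because $u$ is nonexpansive. This yields $\|\Delta u\|\leq g+2Dh$. Moreover,
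\[
 \Delta\xi=\rho(p')\Delta u+c\bigl(t(z)-t(z')\bigr)u(z)+ct(z')\bigl(u(z)-u(z')\bigr)+\bigl(\rho(p)-\rho(p')\bigr)\bigl(u(z)-u(p)\bigr).
\]
The last three terms have norms $O(Dg)$, $O(D^2h)$ and $O(\kappa Dh)$, each of which is $O(\kappa\sqrt S)$. Since $\rho(p')=1+O(\kappa^2)$, we get
\begin{equation}\label{eq:loss}
 \|\Delta\xi\|^2\leq(g+2Dh)^2+O(\kappa S).
\end{equation}

\emph{Step 5: conclusion.} Combining \eqref{eq:negligible}, \eqref{eq:gain}, \eqref{eq:loss} and \eqref{eq:posdef}, we obtain
\begin{align*}
 Q_\lambda\bigl(\zeta(z)-\zeta(z'),\zeta(p)-\zeta(p')\bigr)
 &\geq\beta_0g^2+cD^2h^2-\beta(g+2Dh)^2-O(\kappa S)\\
 &\geq\bigl(\mu-O(\kappa)\bigr)S\geq0
\end{align*}
for small $\kappa$. In view of \eqref{eq:zetaeq}, the family $\{(\zeta(z),\zeta(T(z)))\}_{z\in Z}$ satisfies \eqref{eq:liftcond}. By \eqref{eq:dist} and \eqref{eq:scalar}, $\|\zeta(z)-\zeta(z')\|^2=(1+O(\kappa^2))h^2$. For small $\kappa$, a suitable positive multiple $\iota$ of $(\zeta,\zeta)$ therefore satisfies (ii), and Proposition~\ref{prop:lift} gives (i).
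\end{proof}

\begin{remark}
The threshold $\alpha$ cannot be lowered. Indeed, $Q_\lambda(z-z',T(z)-T(z'))$ is a linear combination of squared distances between $z,z',T(z),T(z')$. If the conclusion of Theorem~\ref{thm:op} holds for every $\eps>0$, this quantity must be nonnegative on $Z$. For $\lambda<\alpha$, the operator $(1-2\alpha)\id$ violates this condition. The endpoint $\alpha=\lambda=1$ is valid: for any nonexpansive $T$, the family $\{(u(z),u(T(z)))\}_{z\in X}$ satisfies \eqref{eq:liftcond} with $\lambda=1$. We do not know whether Theorem~\ref{thm:op} holds for $\alpha=\lambda<1$. For $\alpha=\lambda=\frac12$, Theorem~\ref{thm:main} gives its conclusion on each single orbit.
\end{remark}

\section{Sharpness}

Two changes make Theorem~\ref{thm:main} false, even if disjoint sets are allowed.

\begin{proposition}\label{prop:sharp}
Consider \eqref{eq:DR} for arbitrary nonempty closed convex sets in an arbitrary real Hilbert space.
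\begin{enumerate}[label=(\roman*)]
 \item It never generates a $0$-copy of the orbit $\{2^{-n}\}$ of $\frac12\id$ on $\R$.
 \item There are $\eps_0>0$ and an orbit of a firmly nonexpansive operator on $\R$ without fixed points of which it never generates an $\eps_0$-copy.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $T=T_{A,B}$, $\delta=\id-T$ and $\nu=\id-P_A$. The map $\nu$ is nonexpansive. We first show that
\begin{equation}\label{eq:extra}
 (\forall x,x'\in\HH)\qquad \ip{\delta(x)}{T(x')-T(x)}+\ip{\nu(x)}{\delta(x')}-\ip{\nu(x')}{\delta(x)}\leq0 .
\end{equation}
Let $a=P_A(x)$ and $b=P_BR_A(x)$, and define $a',b'$ likewise. Then $\delta(x)=a-b$, $b=T(x)-\nu(x)$ and $R_A(x)-b=\delta(x)-\nu(x)$. The two projection inequalities are $\ip{\nu(x)}{a'-a}\leq0$ and $\ip{\delta(x)-\nu(x)}{b'-b}\leq0$. Their sum is
\[
 \ip{\delta(x)}{b'-b}+\ip{\nu(x)}{\delta(x')-\delta(x)}\leq0,
\]
and substituting for $b$ and $b'$ gives \eqref{eq:extra}.

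(i) By the equality case of the triangle inequality, a $0$-copy has the form $y_n=y+2^{-n}f$ with $\|f\|=1$. If it is generated by \eqref{eq:DR}, then $T(y)=y$ by continuity. For $t\in\{0\}\cup\{2^{-n}:n\in\N\}$, put $\varphi(t)=\ip{\nu(y+tf)}{f}$. On this set, \eqref{eq:extra} becomes
\[
 \tfrac12t(t'-t)+t'\varphi(t)-t\varphi(t')\leq0 .
\]
The choice $t=0$ gives $\varphi(0)\leq0$. The choice $t'=0$ gives $\varphi(0)\geq-t/2$ for arbitrarily small $t>0$. So $\varphi(0)=0$, and hence $|\varphi(t)|\leq t$. But $t'=2t$ gives
\[
 \frac{\varphi(t)}{t}\leq\frac{\varphi(2t)}{2t}-\frac14,
\]
so that $2^n\varphi(2^{-n})\to-\infty$. This is a contradiction.

(ii) Let $\{r_n\}$ consist of consecutive blocks, where block $j\geq1$ has $10(j!)^2$ terms equal to $1/j!$. Put $z_n=-\sum_{k<n}r_k$, so that $z_n\to-\infty$. Interpolate $z_n\mapsto z_{n+1}$ linearly, and extend by $z\mapsto z-1$ for $z\geq0$. The resulting map has slopes in $[0,1]$ and an unbounded orbit. It is therefore firmly nonexpansive and has no fixed point.

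Suppose that \eqref{eq:DR} generates an $\eps$-copy $\{y_n\}$ of $\{z_n\}$, with $\eps\in(0,1]$. Write $\delta_k=\delta(y_k)$ and $\nu_k=\nu(y_k)$. Let block $j$ occupy the indices $k_0\leq k<k_1$, and put $N=k_1-k_0$, $v=1/j!$ and $\ell=Nv=10\,j!$. We have $\|\nu_{k_0}\|\leq\|\nu_0\|+2|z_{k_0}|=o(\ell)$ as $j\to\infty$. So we can fix $j$ such that
\[
 \|\nu_{k_0}\|\leq\eps\ell,\qquad \|\delta_{k_1}\|\leq\eps v .
\]
Let $f$ be the unit vector in the direction of $y_{k_0}-y_{k_1}$. By \eqref{eq:copy},
\begin{equation}\label{eq:straight}
 \sum_{k=k_0}^{k_1-1}\|\delta_k-vf\|^2=\sum_{k=k_0}^{k_1-1}\|\delta_k\|^2-2v\|y_{k_0}-y_{k_1}\|+Nv^2\leq3\eps Nv^2 .
\end{equation}
Hence there are an index $m$ in the first tenth of the block and an index $n$ in its last tenth such that $\delta_m$ and $\delta_n$ lie within $6\sqrt\eps\,v$ of $vf$. Adding \eqref{eq:extra} for the pairs $(y_n,y_m)$ and $(y_n,y_{k_1})$ gives
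\[
 \ip{\delta_n}{y_{m+1}-y_{n+1}}\leq\ip{\nu_n}{\delta_n-\delta_m-\delta_{k_1}}+\ip{\delta_n}{\nu_m+(\nu_{k_1}-\nu_n)+(y_{n+1}-y_{k_1+1})} .
\]
We estimate the three inner products, with absolute constants in $O(\cdot)$. By \eqref{eq:straight} and the Cauchy--Schwarz inequality, $y_{m+1}-y_{n+1}$ lies within $\sqrt{3\eps}\,\ell$ of $(n-m)vf$. Since $n-m\geq\frac45N$, the left-hand side is at least $(\frac45-O(\sqrt\eps))v\ell$. Since $\|\nu_n\|\leq3\ell$, the first term on the right is $O(\sqrt\eps)\,v\ell$. Each of $\nu_m$, $\nu_{k_1}-\nu_n$ and $y_{n+1}-y_{k_1+1}$ has norm at most $(\frac1{10}+2\eps)\ell$, by \eqref{eq:copy} and nonexpansiveness of $\nu$ and $T$. So the second term is at most $(\frac3{10}+O(\eps))v\ell$. Altogether $\frac45\leq\frac3{10}+O(\sqrt\eps)$, which fails for small $\eps$.
\end{proof}

\begin{remark}
Every finite initial segment of the orbit in Proposition~\ref{prop:sharp}(ii) can be continued as a constant sequence, which satisfies \eqref{eq:firm}. Each such segment therefore has DR copies of arbitrarily small distortion, although the whole orbit does not. Approximation on finite horizons is thus not enough to obtain Theorem~\ref{thm:main}. In the metric sense of \eqref{eq:copy}, the sets $A$ and $B$ do constrain the iteration beyond firm nonexpansiveness when orbits are unbounded, and they do not when orbits are bounded.
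\end{remark}

\end{document}
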